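# Only Undetectable Attacks Cost Nominal Return: The Exact Frontier of Robustness-Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a policy against adversarial observations usually lowers its unattacked return. Andam, Bentahar and Hedabou express this as a constrained problem: maximize the nominal return subject to a floor on the worst-case return. We determine the long-horizon value of this problem for policies with memory. In finite MDPs with positive transitions or recognizable resets, the value at every strictly feasible floor is unchanged if the attacker is restricted to *perfectly undetectable* attacks. A single multiplier, updated at test time without reward feedback, handles all other attacks at vanishing nominal cost. For positive transitions, nominal and worst-case optimality are compatible for every reward if and only if truth-telling is the only undetectable attack. The total loss over $H$ steps is then $O(\log H)$, which is tight in general. For symmetric perturbation sets, this holds for almost every transition kernel exactly when some bit of the state cannot be corrupted. In linear-quadratic control, zero nominal regret costs at most a factor 4 in worst-case regret, and 4 is optimal.

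## 1 Introduction

Policies trained to resist perturbed observations usually earn less when nobody attacks them. Regularization-based methods [11, 13, 22] set the exchange rate between the two returns with a weight. Andam, Bentahar and Hedabou [1] read these methods as Lagrangian relaxations of one problem, *Robustness as a Constraint* (RaC):
$$\max_\pi J(\pi)\quad\text{s.t.}\quad J^{\rm wc}(\pi)\ge d .$$
They replace the constraint by surrogates and learn the weight during training. The value of the problem itself remains open. How much nominal return must be given up to guarantee $d$, and which attacks are responsible?

We answer this question for long horizons and policies with memory. Such a policy can compare its observations with the dynamics and react. The difficulty is that the attacker also adapts. It sees the actions, can stop lying when it notices a test, and can spread small statistical deviations over time. The agent never sees its rewards.

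We show that none of this helps the attacker in the long run. It suffices to impose the constraint against attacks whose observations have *exactly* the unattacked law. The remaining attacks determine only the largest feasible $d$.

The proof has two parts. For the agent, we move the multiplier update from training to deployment, where it controls random audits. For the attacker, we show how to enter a self-sustaining deception from a truthful start, and how to leave it, without changing the law of the observations.

Our contributions are the following:

- We determine the limiting RaC frontier and reduce it to perfectly undetectable attacks (Theorem 1).
- We characterize when robustness is free. One incorruptible bit suffices for almost every MDP (Theorem 2 and Corollary 1).
- We give a test-time method that approaches the frontier. Its total overhead is logarithmic, and this order is necessary (Theorem 3 and Proposition 4).
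- We prove the sharp universal trade-off for linear-quadratic control under $\ell_\infty$ attacks (Theorem 4).

## 2 Background and Related Work

### 2.1 Preliminaries

#### 2.1.1 State-Adversarial MDP (SA-MDP)

An SA-MDP [22] has finite sets $\mathcal S,\mathcal A$, a kernel $P$, a reward $r(s,a)\in[0,1]$, an initial law $\rho_0$, and perturbation sets with $s\in\mathcal B(s)\subseteq\mathcal S$. The standard example takes $\mathcal B(s)$ to be an $\ell_\infty$ ball. At time $t$ the attacker displays $o_t\in\mathcal B(s_t)$, the agent chooses $a_t$, and $s_{t+1}\sim P(\cdot|s_t,a_t)$.

A *policy* $\pi$ draws $a_t$ given the visible history $\omega_t=(o_0,a_0,\dots,o_t)$. An *attack* $h$ consists of a law for $s_0$ and rules for drawing $o_t$ given $s_t$ and all earlier states, observations and actions. Its length may be finite or infinite. It is *truthful* if $o_t=s_t$ always. The attacker knows the policy but not the agent's private coins. We write
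$$J_H(\pi,h)=\frac1H\,\mathbb E\sum_{t<H}r(s_t,a_t).$$
The point mass at $s$ is $e_s$, and $\operatorname{sp}f=\max f-\min f$.

#### 2.1.2 The constrained problem

Let $J_H(\pi)$ be the unattacked return from $\rho_0$. Let $J_H^{\rm wc}(\pi)$ be the minimum return over attacks with $s_0\sim\rho_0$. Their maxima over $\pi$ are $J_H^*$ and $J_H^{{\rm wc},*}$. The *frontier* is
$$F_H(d)=\max\{J_H(\pi):J_H^{\rm wc}(\pi)\ge d\}.$$
This is the problem of [1] with memory allowed and a horizon in place of a discount.

Let $v_T=\max_\pi\min_hJ_T(\pi,h)$, where $h$ may have any initial law. Concatenating policies shows that $Tv_T$ is superadditive, so $v=\lim v_T=\sup v_T$ exists.

#### 2.1.3 Recurrence

We call the SA-MDP *recurrent* if one of the following holds.

- **(P)** $P(s'|s,a)\ge\delta>0$ for all $s,a,s'$.
- **(R)** Some state $s^*$ is displayed if and only if it is the true state. Its expected hitting time is bounded over all initial states and policies.

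Condition (R) covers repeated episodes with arbitrary dynamics. In both cases $J_H^{{\rm wc},*}\to v$ (Lemma 2), so floors above $v$ are eventually infeasible. Under (P), the limit $g=\lim J_H^*$ exists.

### 2.2 Related Work

**Trade-offs and adaptive defenses.** Inherent trade-offs are known for one-shot classification [21] and for linear-quadratic control with adversarial disturbances [10]. Memory is known to help in SA-MDPs [23], and Kaplowitz et al. [7] compute approximate history-dependent equilibria of the unconstrained game. Liu et al. [12] adapt at test time by running a bandit algorithm over policies. Their method uses episodic resets and observed rewards.

**Undetectable attacks.** Franzmeyer et al. [5] introduced illusory attacks. They call for an analysis of the resulting game and for robust policies that incorporate detectors. Russo and Proutiere [18] study detectability for attacks on actions. In these works stealth is a requirement imposed on the attacker. Our attacker has no such requirement, and perfect stealth emerges as the only relevant case. Our audits resemble dynamic watermarking [20], but our attacker sees every action.

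**Repeated games.** Non-revealing strategies and the splitting of beliefs are due to Aumann and Maschler [2]. Under (R), Theorem 1 is close to their theory and to partial monitoring [19]. Renault [16] and Renault, Solan and Vieille [17] treat exogenous Markov states. Our main case is (P), where the uninformed player controls the state and there is no visible reset. Proposition 1 is the new step for that case.

Obtaining a test by linear programming duality follows ideas from mechanism design [3, 15]. Theorem 4 uses the limited-translation idea of [4] and the sign-flipping attack of [6].

## 3 The Nominal–Robust Frontier

This section states the characterization and its consequences. All proofs are in Appendix B.

### 3.1 Undetectable Attacks

An attack is *consistent* if
$$\Pr(o_{t+1}=o'\mid\omega_t,a_t)=P(o'|o_t,a_t)\tag{1}$$
at every possible visible history and for every action. The initial law of $(s_0,o_0)$ is unrestricted. A consistent attack is *illusory* if in addition $s_0\sim\rho_0$ and $o_0\sim\rho_0$. The visible play then has exactly its unattacked law under every policy. These are the perfect illusory attacks of [5], together with truth-telling.

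Let $J_H^{\rm ill}(\pi)$ be the minimum return over illusory attacks, and set
$$F_H^{\rm ill}(d)=\max\{J_H(\pi):J_H^{\rm ill}(\pi)\ge d\}.$$

Under a consistent attack, the displayed rewards $r(o_t,a_t)$ have an unattacked law. The Lagrangian can therefore be evaluated on a single play. For $p\in[0,1]$, define
$$U_T^p(\pi,h)=\mathbb E\sum_{t<T}\big[(1-p)\,r(o_t,a_t)+p\,r(s_t,a_t)\big],\qquad I_T(p)=\min_{h\text{ consistent}}\max_\pi U_T^p(\pi,h).$$
Each $I_T(p)$ is the value of a finite linear program. The agent can best-respond block by block, so $I_T$ is superadditive in $T$. Hence $I(p)=\lim I_T(p)/T=\sup I_T(p)/T$ exists. Put
$$F(d)=\inf_{0\le p<1}\frac{I(p)-pd}{1-p}.$$

### 3.2 The Exact Frontier

**Theorem 1.** *Let $0\le d<v$.*

*(a) In every recurrent SA-MDP,*
$$\lim_{H\to\infty}F_H(d)=\lim_{H\to\infty}F_H^{\rm ill}(d)=F(d).$$

*(b) In every finite SA-MDP, if both returns are also minimized over the initial state, the frontier converges to $F(d)$.*

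The agent's side of the proof is the method of Section 4. That method must allow for consistent attacks that begin in mid-deception. An attacker starting from $\rho_0$ seems weaker, since it must first set up the deception unnoticed. The next result shows that this costs it only a constant.

Let $\Pi$ be either the set of all policies or a single stationary memoryless policy. Define $I^\Pi$ like $I$, with the maximum taken over $\Pi$.

**Proposition 1.** *In a recurrent SA-MDP there is a constant $C$, depending only on $P$ and $\mathcal B$, with the following property. For all $H$ and $p$, some infinite illusory attack $h$ satisfies*
$$U_H^p(\pi,h)\le H\,I^\Pi(p)+C\qquad\text{for all }\pi\in\Pi .$$

The idea is to view the posteriors after the possible next observations as the rows of a stochastic matrix. A stationary distribution of this matrix identifies a combination of lies whose visible effects cancel. Subtracting such a combination lets the attacker return to the truth. Adding one lets it start a deception.

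Part (a) needs some recurrence. Take two absorbing, confusable states with $\rho_0=(1/3,2/3)$. The agent earns 1 for a correct guess of the state, 0 for a wrong guess, and $3/4$ for abstaining. Guessing the displayed state gives $F_H^{\rm ill}(1/3)=1$. Swapping the two displays at most doubles the probability of any visible event, so $J_H^{\rm wc}\le8(1-J_H)$. Thus $F_H(1/3)\le23/24$.

### 3.3 When Robustness Is Free

**Theorem 2.** *Assume (P) and $|\mathcal A|\ge2$. The following are equivalent.*

1. *Every infinite illusory attack is truthful.*
2. *For every reward, $F(d)=g$ for all $0\le d<v$.*
3. *For every reward, there are a constant $C$ and policies $\pi_H$, $H\ge2$, such that*
$$J_H(\pi_H)\ge J_H^*-\frac{C\ln H}{H}\qquad\text{and}\qquad J_H^{\rm wc}(\pi_H)\ge J_H^{{\rm wc},*}-\frac{C\ln H}{H}.$$

Suppose that $\mathcal B$ is symmetric, as norm balls are. The *perturbation graph* joins $s$ to each other state in $\mathcal B(s)$. It is disconnected exactly when some nonconstant bit of the state cannot be corrupted.

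**Corollary 1.** *Let $\mathcal B$ be symmetric and $|\mathcal S|,|\mathcal A|\ge2$. If the perturbation graph is disconnected, the conditions of Theorem 2 hold for Lebesgue-almost every $P$. If it is connected, they fail on a nonempty open set of kernels.*

A binary contact flag under an $\ell_\infty$ budget below 1 is such a bit. The corollary applies even if the attacker controls every other coordinate completely.

## 4 Robustness as a Test-Time Constraint

This section applies to every finite SA-MDP. Fix a $T$-step *base policy* $\pi$ with
$$J_T(\pi,h)\ge y\quad\text{for all consistent }h.\tag{2}$$
We convert (2) into a guarantee against all attacks.

### 4.1 An Observable Surrogate

An *audit* is a block of $T$ steps played with independent uniform actions.

**Proposition 2.** *There is a function $\psi$ of the visible play of an audit such that $\mathbb E_h\psi=0$ for every consistent $h$, and*
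$$J_T(\pi,h)\ge y-\mathbb E_h\psi\qquad\text{for every attack }h.$$

An attack specifies a response to every action sequence. The inequality therefore covers attackers that recognize an audit from the actions and change their behavior.

### 4.2 The Multiplier Update

Fix $0\le d<y$ and set
$$\Delta=y-d,\qquad M=\max\{1,\|\psi\|_\infty\},\qquad \nu=\frac{\Delta}{16M^2},\qquad q(\lambda)=\frac\Delta4\min\{1,e^\lambda\}.$$
The *monitored policy* starts with $\lambda=0$. While $\lambda<\ln H$ and at least $T$ steps remain, it plays one block as follows:

- With probability $q(\lambda)$, it audits and updates $\lambda\leftarrow\lambda+\nu(\psi-\Delta/4)$.
- Otherwise, it runs $\pi$ and leaves $\lambda$ unchanged.

When the loop ends with $n$ steps left, it runs a *fallback* policy attaining $v_n$. As in [1], the multiplier rises on evidence that the constraint is violated. Here it sets the audit rate on a logarithmic scale, and it may be negative.

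**Theorem 3.** *Assume (2) and $c_d:=\sup_n n(d-v_n)_+<\infty$, which holds whenever $d<v$. Suppose that $x\in[0,1]$ and $f:\mathcal S\to\mathbb R$ satisfy, without attack,*
$$\mathbb E^\pi_s\Big[\sum_{t<T}r(s_t,a_t)+f(s_T)\Big]\ge Tx+f(s)\quad\text{for all }s.\tag{3}$$
*Then there is a constant $C$ such that, for all $H\ge2$ and every initial law, the monitored policy has*

- *return at least $x-C\ln H/H$ without attack, and*
- *return at least $d-C\ln H/H$ under every attack.*

### 4.3 Practical Implementation

The proof uses only that the fallback earns a total of at least $nd-c_d$ in $n$ steps against every attack. Any policy with such a certificate can serve. For a stationary base policy, (2) has a tractable sufficient condition.

**Proposition 3.** *Suppose that $\sum_{o'}P(o'|o,a)\psi_1(o,a,o')=0$ for all $o,a$. Suppose also that, for all $s$ and $o\in\mathcal B(s)$,*
$$y+V(s,o)\le\sum_a\pi(a|o)\Big[r(s,a)+\sum_{s'}P(s'|s,a)\min_{o'\in\mathcal B(s')}\big(\psi_1(o,a,o')+V(s',o')\big)\Big].$$
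*Then $J_T(\pi,h)\ge y-(y+\operatorname{sp}V)/T$ for every consistent $h$.*

For fixed $\pi$, maximizing $y$ over $(V,\psi_1)$ is a linear program of polynomial size. With $\psi_1=0$, it is an average-reward form of the worst-case Bellman equation used by WocaR-RL [11].

Our results assume a known model. We do not bound the block length needed to approach the frontier, and the constants depend on the instance.

## 5 Case Studies

### 5.1 Memory and the Logarithmic Price

Let the state be $(c,z)\in\{0,1\}^2$, initially uniform. The attacker may change $z$ but not $c$. The agent guesses $z$ or abstains, with the rewards $1,0,3/4$ of Section 3.2. The next $z$ is an independent fair bit. The next $c$ equals 1 with probability $2/3$ after a correct guess, $1/3$ after a wrong guess, and $1/2$ after abstaining.

**Proposition 4.** *This SA-MDP satisfies the conditions of Theorem 2, with $J_H^*=1$ and $J_H^{{\rm wc},*}=3/4$. Moreover:*

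*(a) A policy that uses only the time and the last $m$ observations has $J_H^{\rm wc}\le2^{m+2}(1-J_H)$.*

*(b) Any policy with $J_H\ge1-K/H$ and $J_H^{\rm wc}\ge3/4-K/H$ has $32Ke^{K/4}\ge H$.*

By (a), a memoryless policy with nominal return $0.99$ has worst-case return at most $0.08$, however it was trained. The monitored policy approaches $(1,3/4)$. By (b), its logarithmic overhead is necessary.

### 5.2 Continuous Control

Let $s_{t+1}=As_t+Ga_t+w_t$ and $\|o_t-s_t\|_\infty\le\epsilon$. The noise is i.i.d. with mean zero and finite nonsingular covariance. The pair $(A,G)$ is stabilizable, and the cost is $s^\top Qs+a^\top Ra$ with $Q,R\succ0$. Let $X$ be the stabilizing Riccati solution, $K$ the optimal gain, and $|u|^2=u^\top(R+G^\top XG)u$.

With terminal cost $s_H^\top Xs_H$, completing squares shows that the average excess cost, or *regret*, is
$$\frac1H\sum_{t<H}\mathbb E|a_t-Ks_t|^2 .$$
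Let $D_H(\pi)$ be its supremum over initial states without attack. Let $D_H^{\rm wc}(\pi)$ be its supremum over initial states and attacks. Put $D^*=\liminf_T\inf_\pi D_T^{\rm wc}(\pi)$.

**Theorem 4.**

*(a) For every $\beta\in[0,1]$, there are policies $\pi_H$ with*
$$\limsup D_H(\pi_H)\le(1-\beta)^2D^*,\qquad\limsup D_H^{\rm wc}(\pi_H)\le(1+\beta)^2D^*.$$

*(b) Suppose that $A$ has spectral radius below 1 and the noise is bounded and symmetric. For all large $\epsilon$, every sequence of policies satisfies*
$$\liminf\Big(\sqrt{D_H(\pi_H)}+\sqrt{D_H^{\rm wc}(\pi_H)}\Big)\ge2\sqrt{D^*},$$
*and $D^*>0$ if $K\ne0$.*

*(c) Suppose that $A$ has an eigenvalue outside the unit circle and none on it, and that the noise is bounded. For all large $\epsilon$, there are policies with $D_H(\pi_H)=0$ and $\limsup D_H^{\rm wc}(\pi_H)\le D^*$.*

Taking $\beta=1$ gives the factor 4, and (b) shows that the whole curve in (a) is optimal. By contrast, the controller $a=Ko$ has worst-case regret proportional to $\epsilon^2$, while $D^*$ stays bounded in $\epsilon$ for stable $A$.

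## 6 Conclusion

We determined the long-horizon value of robustness-constrained reinforcement learning with memory. In recurrent SA-MDPs, unrestricted attacks fix the largest feasible floor, and perfectly undetectable attacks fix the nominal cost of every lower floor. A multiplier updated at test time approaches this frontier. With positive transitions and no undetectable lie, the nominal and worst-case optima are reached together at logarithmic total cost.

# Technical Appendix

## A Background

We use the sequence form of a game [8].

**Lemma 1.** *(a) Policies and attacks of length $T$ form polytopes, on which every expectation is bilinear. Private randomization adds no further strategies. Consistency is a linear constraint. Infinite attacks form a compact set under coordinatewise convergence.*

*(b) Condition on $(\omega_{t-1},a_{t-1})$ or on $\omega_t$, and on the agent's coins so far. From time $t$ on, the agent faces an attack, called the* continuation, *which does not depend on the policy it uses next. Continuations of consistent attacks are consistent.*

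*Proof.* Let $h(s_0,o_0,a_0,\dots,s_t,o_t)$ be the probability of these states and observations when these actions are forced. Such arrays are characterized by nonnegativity, the support conditions $o_i\in\mathcal B(s_i)$, and
$$\sum_{s_0,o_0}h(s_0,o_0)=1,\qquad\sum_{o'}h(\dots,s,o,a,s',o')=h(\dots,s,o)\,P(s'|s,a).$$
Likewise, identify a policy with the products $\prod_i\pi(a_i|\omega_i)$. The probability of a play is the product of the two entries. Write $h(\omega)$ for the sum over hidden states. Then (1) reads
$$h(\omega_t,a,o')-P(o'|o_t,a)\,h(\omega_t)=0.\tag{4}$$
This gives (a). For (b), fix the visible prefix, sum over $s_0,\dots,s_{t-1}$, and normalize. All the displayed constraints are preserved. ∎

**Lemma 2.** *In a recurrent SA-MDP, $J_H^{{\rm wc},*}\to v$. Under (P),*
$$Hv-1-1/\delta\le Hv_H\le HJ_H^{{\rm wc},*}\le Hv+1/\delta .$$

*Proof.* Let $V_n(\rho)$ be the total value of the $n$-step game with $s_0\sim\rho$. By the minimax theorem, $V_n$ is convex and its minimum is $l_n=nv_n$. Let $u_n$ be its maximum.

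Under (R), either player can wait for $s^*$ and then play optimally from there. Hence $|V_n(\rho)-V_n(e_{s^*})|$ is uniformly bounded, which gives the limit.

Under (P), each row of $P$ has the form $\delta\rho^*+(1-\delta)\rho'$, where $\rho^*$ minimizes $V_n$. The attacker can play optimally for $m$ steps, tell the truth once, and restart. Therefore
$$u_{m+1+n}\le u_m+1+\delta l_n+(1-\delta)u_n .$$
Taking $m=0$ and using $l_{n+1}\ge l_n$ gives $u_n-l_n\le1/\delta$ by induction. Iterating in $m$ gives $u_{k(n+1)}\le k(u_n+1)$, so $nv\le u_n+1$. Together with $l_n\le nv$, this proves the bounds. ∎

Under (P), the average-reward optimality equation
$$g+f(s)=\max_a\Big[r(s,a)+\sum_{s'}P(s'|s,a)f(s')\Big]\tag{5}$$
has a solution [14, Section 8.4]. Let $\pi^*$ be a stationary policy attaining the maximum. Telescoping shows that $\pi^*$ satisfies (3) with $x=g$. It also shows that $J_H^*$ and $J_H(\pi^*)$ are within $\operatorname{sp}f/H$ of $g$.

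## B Theoretical Proofs

### B.1 Proofs of Propositions 2 and 3

By (2), the minimum of the linear function $J_T(\pi,\cdot)$ over the attack polytope, subject to (4), is at least $y$. Linear programming duality gives a linear combination $\ell(h)$ of the left sides of (4) such that $J_T(\pi,h)+\ell(h)\ge y$ for every attack. The left side of (4), at a history $\omega$ ending at time $t$, is the expectation in an audit of
$$|\mathcal A|^{t+1}\,\mathbf 1\{\omega_t=\omega,\ a_t=a\}\,\big(\mathbf 1\{o_{t+1}=o'\}-P(o'|o_t,a)\big).$$
Taking $\psi$ to be the same combination of these functions proves Proposition 2.

For Proposition 3, the hypothesis gives, under any attack,
$$y+\mathbb EV(s_t,o_t)\le\mathbb E\big[r(s_t,a_t)+\psi_1(o_t,a_t,o_{t+1})+V(s_{t+1},o_{t+1})\big].$$
Under a consistent attack, the term $\psi_1$ has mean zero. Sum over $0\le t\le T-2$. ∎

### B.2 Proof of Theorem 3: The Monitored Policy

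Put $Z=\psi-\Delta/4$. Then $|Z|\le2M$, $|\nu Z|\le1/8$ and $\nu Z^2\le\Delta/4$. We use $e^z\le1+z+z^2$ for $|z|\le1$. Let $\tau\le H/T$ be the number of blocks in the loop, and let $\lambda_\tau$ be the final multiplier.

**Without attack.** In each audit, $Z$ has conditional mean $-\Delta/4$, so $\mathbb Ee^{\nu Z}\le1$. Thus $e^\lambda$ is a supermartingale, and $\Pr(\lambda_\tau\ge\ln H)\le1/H$. It follows that $T\,\mathbb E\tau\ge H-T-1$.

The expected increase of $e^{-\lambda}$ in one block is at most $q(\lambda)e^{-\lambda}(e^{1/8}-1)\le1$. If $N$ is the number of audits, Jensen's inequality gives
$$\frac{\nu\Delta}4\,\mathbb EN=\mathbb E[-\lambda_\tau]\le\ln\mathbb Ee^{-\lambda_\tau}\le\ln(1+H).$$
An ordinary block satisfies (3). An audit falls short of (3) by at most $T+\operatorname{sp}f$. The expected total reward is therefore at least
$$xT\,\mathbb E\tau-(T+\operatorname{sp}f)\,\mathbb EN-\operatorname{sp}f\ \ge\ Hx-C\ln H .$$

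**Under attack.** Define the potential
$$W(\lambda)=\int_\lambda^{1+\ln H}\frac{dz}{\nu\,q(z)} .$$
It is nonnegative along the play, and $W(0)=4(1+\ln H)/(\nu\Delta)$. Since $\ln q$ is 1-Lipschitz, $|q(\lambda)/q(\lambda+z)-1|\le e^{|z|}-1$. Hence
$$q(\lambda)\big[W(\lambda+\nu Z)-W(\lambda)\big]=-\frac1\nu\int_0^{\nu Z}\frac{q(\lambda)}{q(\lambda+z)}\,dz\le-Z+\nu Z^2\le-\psi+\frac\Delta2 .$$

Condition on the agent's information just before it tosses the audit coin for a block. Let $h'$ be the continuation, and put $m=J_T(\pi,h')$. By Lemma 1(b), $h'$ is the same for both outcomes of the coin. By Proposition 2, the expected increment of $W$ is at most
$$m-y+\Delta/2=m-d-\Delta/2 .$$
The expected average reward in the block is at least $(1-q(\lambda))m\ge m-\Delta/4$. This is at least $d$ plus the expected increment of $W$.

Summing over blocks, the loop earns at least $dT\,\mathbb E\tau-TW(0)$. The fallback earns at least $d(H-T\,\mathbb E\tau)-c_d$. The total is at least $Hd-TW(0)-c_d$. ∎

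### B.3 Proof of Proposition 1: Entering a Deception

Write $\varphi(h)=\max_{\pi\in\Pi}U_H^p(\pi,h)$. This is a continuous function of the first $H$ steps of $h$. All stage payoffs lie in $[0,1]$.

**Step 1: an infinite consistent attack.** Let $h_m$ minimize $\varphi$ among consistent attacks of length $H+m$. Consider any consistent attack of length $kH+m$. Its continuations at times $0,H,\dots,(k-1)H$ are consistent and have length at least $H+m$. Best-responding to each of them gives
$$I^\Pi_{kH+m}(p)\ge k\,\varphi(h_m).$$
Letting $k\to\infty$ yields $\varphi(h_m)\le HI^\Pi(p)$. Extend each $h_m$ arbitrarily and take a convergent subsequence. Its limit $h^1$ is an infinite consistent attack with $\varphi(h^1)\le HI^\Pi(p)$.

**Step 2: an observation at which every lie can be balanced.** Under (R), set $o^*=s^*$ and go to Step 3. Assume (P).

Let $\mathcal V_o$ be the set of laws of $s_0$ under infinite consistent attacks with $o_0=o$ surely. It is convex and contains $e_o$. Let $\mathcal C$ be the convex hull of the sets $\mathcal V_o-e_o$. It contains 0, and its elements are the vectors
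$$\sum_o\mu(o)(b_o-e_o),\qquad\mu\text{ a distribution},\quad b_o\in\mathcal V_o .$$
Let $L=\{z:\ tz,-tz\in\mathcal C\text{ for some }t>0\}$. By convexity, $L$ is a linear subspace. Rescaling a basis of $L$ shows that $\mathcal C$ contains a neighborhood of 0 in $L$.

For any distributions $(b_o)_{o\in\mathcal S}$, the stochastic matrix with rows $b_o$ has a stationary distribution $\mu$. Equivalently,
$$\sum_o\mu(o)(b_o-e_o)=0.\tag{6}$$

We claim that $\mathcal V_{o^*}-e_{o^*}\subseteq L$ for some $o^*$. Otherwise, choose $b_o\in\mathcal V_o$ with $b_o-e_o\notin L$ for every $o$. Take $\mu$ as in (6) and $o$ with $\mu(o)>0$. The vector $\mu(o)(b_o-e_o)$ lies in $\mathcal C$. Its negative is the sum of the other terms in (6), so it also lies in $\mathcal C$. Then $b_o-e_o\in L$, a contradiction.

Since $\mathcal V_{o^*}$ is bounded, there is $c\in(0,1]$, depending only on $P$ and $\mathcal B$, such that
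$$-c\,(b-e_{o^*})\in\mathcal C\qquad\text{for all }b\in\mathcal V_{o^*}.\tag{7}$$

**Step 3: starting at $o^*$.** Against $h^1$, play any policy in $\Pi$ until the first time $\tau$ with $o_\tau=o^*$. Then best-respond for $H$ steps to the continuation given $\omega_\tau$. Consistency and recurrence give $\mathbb E\tau\le C_1$, where $C_1$ depends only on $P$ and $\mathcal B$.

At most $\tau$ of those $H$ steps fall after time $H-1$. Hence the mean of $\varphi$ over these continuations is at most $\varphi(h^1)+C_1$. One of them, $h^2$, is thus an infinite consistent attack with $o_0=o^*$ and
$$\varphi(h^2)\le HI^\Pi(p)+C_1 .$$
Let $b^*$ be its initial state law. It remains to build an illusory attack that launches $h^2$ in bounded expected time.

Under (R) we have $b^*=e_{s^*}$. The attacker tells the truth until $s^*$ occurs and then launches $h^2$. Steps 4 and 5 treat (P).

**Step 4: splittings.** The attacker privately keeps a *label* $(o,b)$ with $b\in\mathcal V_o$. It displays $o$ and maintains the following invariant: given all labels and actions so far, the true state has law $b$. A label $(o,e_o)$ is called truthful. The first label is $(s_0,e_{s_0})$, with $s_0\sim\rho_0$.

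After action $a$, the next state has law $bP^a:=\sum_sb(s)P(\cdot|s,a)$. A *splitting* is a list of labels $(o_i,b_i)$ with weights $w_i\ge0$ such that
$$\sum_iw_ib_i=bP^a,\qquad\sum_{i:\,o_i=o'}w_i=P(o'|o,a)\quad\text{for all }o'.$$
On seeing the next state $s'$, the attacker picks $i$ with probability $w_ib_i(s')/(bP^a)(s')$. This is admissible, because $b_i(s')>0$ implies $o_i\in\mathcal B(s')$. Index $i$ has probability $w_i$ and posterior $b_i$. So the invariant persists, and (1) holds even conditionally on the labels.

**Step 5: exit and entry.** We use two splittings.

*Exit, from a non-truthful label $(o,b)$.* Take an attack witnessing $b\in\mathcal V_o$. Its posteriors $b_{o'}$ after action $a$ and observation $o'$ lie in $\mathcal V_{o'}$ and satisfy
$$\sum_{o'}P(o'|o,a)\,b_{o'}=bP^a .$$
Take $\mu$ as in (6) for these posteriors. Let $\zeta$ be the largest number with $\zeta\mu\le P(\cdot|o,a)$, and put $k_{o'}=\zeta\mu(o')/P(o'|o,a)\in[0,1]$. Give weight $P(o'|o,a)$ to the label
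$$\big(o',\ (1-k_{o'})b_{o'}+k_{o'}e_{o'}\big).$$
These are valid labels by convexity, and they form a splitting by (6). Some $k_{o'}$ equals 1, so the next label is truthful with probability at least $\delta$.

*Entry, from a truthful label $(o,e_o)$.* By (7), write $-c(b^*-e_{o^*})=\sum_{o'}\mu(o')(b_{o'}-e_{o'})$ with $b_{o'}\in\mathcal V_{o'}$. Put $\theta=c\delta/2$. Assign

- weight $\theta$ to a marked copy of the label $(o^*,b^*)$;
- weight $\delta\mu(o')/2$ to $(o',b_{o'})$;
- weight $P(o'|o,a)-\delta\mu(o')/2-\theta\mathbf 1\{o'=o^*\}\ge0$ to $(o',e_{o'})$.

The deviations from truth cancel, so this is a splitting.

When the marked label is drawn, the attacker launches $h^2$ with the current state as its initial state. By the invariant, that state has law $b^*$ given the labelled past. The whole attack is therefore illusory. From any unmarked label, the launch occurs within two steps with probability at least $\delta\theta$, whatever the actions. Its expected time is at most $2/(\delta\theta)$.

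**Conclusion.** In both cases, let $C_2$ bound the expected launch time. Given the past at the launch, the rest of a policy in $\Pi$ is again in $\Pi$. Hence
$$U_H^p(\pi,h)\le C_2+\varphi(h^2)\le HI^\Pi(p)+C_1+C_2 .\qquad∎$$

### B.4 Proof of Theorem 1: The Frontier

**Upper bounds.** For the attack of Proposition 1 and any policy,
$$(1-p)J_H(\pi)+pJ_H^{\rm ill}(\pi)\le U_H^p(\pi,h)/H\le I(p)+C/H .$$
Thus $\limsup F_H^{\rm ill}(d)\le F(d)$, and clearly $F_H\le F_H^{\rm ill}$. For (b), suppose a policy guarantees nominal return $x$ and attacked return $d$ from every initial state. Then $(1-p)x+pd\le I_H(p)/H\le I(p)$, so $x\le F(d)$.

**Lower bound.** This part uses no recurrence and holds from every initial state. A policy attaining $v_T$ shows that $I(p)\ge v$. Hence $v\le F(d)\le1$, and the convex set
$$\mathcal R=\{(x,y):(1-p)x+py\le I(p)\text{ for all }p\in[0,1]\}$$
contains $(v,v)$ and $(F(d),d)$. Fix $\eta\in(0,1)$ and put
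$$(x,y)=(1-\eta)(F(d),d)+\eta(v,v)\in\mathcal R,\qquad\eta'=\eta(v-d)/2 .$$
Then $x\ge F(d)-\eta$ and $y=d+2\eta'$. The functions $I_T/T$ are 1-Lipschitz in $p$, so they converge uniformly. Choose $T$ with $I_T/T\ge I-\eta'$.

For each $o$, consider the pairs $(x',y')$ for which some $T$-step policy earns

- at least $x'$ from $o$ without attack, and
- at least $y'$ against all consistent attacks with $o_0=o$.

These pairs form a closed, convex, downward-closed set. Its support function at $(1-p,p)$ is $\max_\pi\min_hU_T^p/T$, with $h$ ranging over those attacks. By the minimax theorem, this is at least $I_T(p)/T$. The set therefore contains $(x-\eta',y-\eta')$.

Selecting the corresponding policy according to $o_0$ gives one base policy. It satisfies (2) with $d+\eta'$, and (3) with $x-\eta'$ and $f=0$. Apply Theorem 3 with the floor $d+\eta'/2<v$. For large $H$, the monitored policy has worst-case return at least $d$ and nominal return at least $F(d)-2\eta$. Let $\eta\to0$. ∎

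### B.5 Proof of Theorem 2: Free Robustness

**1 ⇒ 3.** We have $v\le g$. If $v=g$, a policy attaining $v_H$ works by Lemma 2 and (5).

Otherwise, apply Proposition 1 with $\Pi=\{\pi^*\}$ and $p=1$. The resulting attack is truthful, so $J_H(\pi^*)\le I^\Pi(1)+C/H$. Hence $I^\Pi(1)\ge g>v$. For some $T$, the policy $\pi^*$ therefore satisfies (2) with $y>v$. Lemma 2 gives $c_v<\infty$. Apply Theorem 3 with $x=g$ and $d=v$, and compare with the finite-horizon optima using Lemma 2 and (5).

**3 ⇒ 2.** For $d<v$, the policies $\pi_H$ are eventually feasible. Thus $F_H(d)\to g$, and Theorem 1 applies.

**2 ⇒ 1.** Suppose some infinite illusory attack is not truthful. Take the first time at which it can lie, and a visible past after which it does so with positive probability. Given that past, the true and displayed states have the same law $w$. The posteriors $b_o\in\mathcal V_o$ therefore satisfy $\sum_ow(o)(b_o-e_o)=0$. For some $u$ we have $\kappa:=w(u)(1-b_u(u))>0$.

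Put $\theta=\delta^2/2$ and build a labelled attack $h$ as in B.3. From a truthful label $(o,e_o)$, give weight $\theta w(o')$ to $(o',b_{o'})$ and weight $P(o'|o,a)-\theta w(o')$ to $(o',e_{o'})$. From any other label, use the exit splitting. This attack is illusory. The probability $n_t$ of a non-truthful label at time $t$ satisfies $n_{t+1}\le\theta+(1-\delta)n_t$, so $n_t\le\delta/2$.

Fix an action $\bar a$ and a number $\alpha$ with $1-\theta\kappa\delta/2<\alpha<1$. Let $r(s,\bar a)=\mathbf 1\{s=u\}$, and let $r(s,a)=\alpha$ for $a\ne\bar a$. Then $v\ge\alpha$ and $g\ge\alpha+\delta(1-\alpha)$.

For any policy, $\phi_t=\Pr(o_t=u,\ a_t=\bar a)$ is the same with and without $h$. Let $\bar\phi$ be its time average. Since $J_H\le\alpha+(1-\alpha)\bar\phi$, policies with $J_H\to g$ have $\liminf\bar\phi\ge\delta$. Under $h$, for $t\ge1$,
$$
\begin{aligned}
\Pr(o_t=u,\ s_t\ne u,\ a_t=\bar a)&\ge\theta\kappa\,\mathbb E\big[\mathbf 1\{\text{label at }t-1\text{ is truthful}\}\,\pi(\bar a|\omega_{t-1},a_{t-1},u)\big]\\
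&\ge\theta\kappa\,(\phi_t-\delta/2).
\end{aligned}
$$
This event has reward zero, so such policies have $\limsup J_H^{\rm wc}\le1-\theta\kappa\delta/2$. By Theorem 1, $F(d)<g$ whenever $1-\theta\kappa\delta/2<d<\alpha$. ∎

### B.6 Proof of Corollary 1: One Incorruptible Bit

Let $n=|\mathcal S|$.

**Disconnected graph.** Let $\chi$ be the indicator of one component, so $\chi(o_t)=\chi(s_t)$ always. Fix an action $a$. Let row $s$ of a matrix $\Phi$ be the law of $(\chi(s_1),\dots,\chi(s_n))$ when $a$ is repeated from $s$.

Under an infinite illusory attack, let $b$ be the posterior at a visible history ending in $o$. If $a$ is then repeated, the next $n$ values of $\chi$ have law $b\Phi$. By consistency, they also have law $e_o\Phi$. If $\Phi$ has rank $n$, then $b=e_o$, and the attack is truthful.

The determinant of $\Phi\Phi^\top$ is a polynomial in $P$. Evaluate it where $a$ acts as an $n$-cycle that lists the chosen component consecutively. The rows of $\Phi$ are then point masses at the $n$ distinct rotations of a word $1^k0^{n-k}$, so the determinant is nonzero. It therefore vanishes only on a null set of kernels. Almost every kernel also satisfies (P).

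**Connected graph.** Suppose that all rows of $P$ are within $\ell_1$ distance $\kappa=1/(n(n+1))$ of uniform. Start truthfully. At each later step, the conditional law $\mu$ of the true state is a mixture of rows. The required law $w$ of the observation is a row.

Route $\mu-w$ along a spanning tree, which puts at most $\kappa$ on each edge. Add flow $\kappa$ in both directions on one edge. The outflow from any state $s$ is at most $n\kappa=1/n-\kappa\le\mu(s)$. Leaving the remaining mass in place gives a coupling of $\mu$ and $w$ supported on admissible pairs. It has positive off-diagonal mass. Using it at every step defines a non-truthful illusory attack. ∎

### B.7 Proof of Proposition 4

After the guess 1, the next $c$ equals 1 with probability $(1+\Pr(z=1\mid\omega_t))/3$. Consistency thus forces the displayed $z$ to be the true one. Clearly $J_H^*=1$.

Let $h$ display an independent fair bit in place of $z$, and let $N$ count the guesses. Under $h$, the expected total reward is $3H/4-\mathbb E_hN/4$. Since abstaining guarantees $3/4$, we get $J_H^{{\rm wc},*}=3/4$.

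(a) Let $u$ be the nominal expected frequency of not guessing the displayed bit. Then $1-J_H\ge u/4$. Consider the attack that always flips $z$. With or without it, each observation has conditional probability in $[1/6,1/3]$. The same frequency under attack is therefore at most $2^mu$. Guessing the displayed bit now earns 0, so $J_H^{\rm wc}\le2^mu$.

(b) The hypotheses give $\mathbb E(H-N)\le4K$ without attack and $\mathbb E_hN\le4K$. By Markov's inequality,
$$\Pr(N\le H/2)+\Pr\nolimits_h(N>H/2)\le16K/H .$$
Each guess contributes at most $\frac12\ln\frac98<\frac1{16}$ to the divergence $\mathrm{KL}(\Pr_h\|\Pr)$ of the visible plays, and abstentions contribute nothing. The divergence is therefore at most $K/4$. The Bretagnolle–Huber inequality [9, Theorem 14.2] states that $\mathsf P(E)+\mathsf Q(E^c)\ge\frac12e^{-\mathrm{KL}(\mathsf P\|\mathsf Q)}$. Hence $16K/H\ge\frac12e^{-K/4}$. ∎

### B.8 Proof of Theorem 4: Linear-Quadratic Control

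For (a) and (c), fix $\eta>0$ and a $T$-step policy $\pi^0$ with $D_T^{\rm wc}(\pi^0)\le D:=D^*+\eta$. The stated limits follow by letting $\eta\to0$ slowly with $H$.

**(a)** In each block of $T$ steps, run $\pi^0$ on a simulated system, and call its actions $a_t'$. Reset an offset $j_t$ to 0 at the start of the block, and update it by
$$j_{t+1}=Aj_t+G(a_t-a_t').$$
Feed $o_t-j_t$ to $\pi^0$. The simulated state $s_t'=s_t-j_t$ follows the dynamics under $a_t'$ and is observed within $\epsilon$. Moreover,
$$(a_t'+Kj_t)-Ks_t=a_t'-Ks_t' .$$

Let $\hat a_t$ be the $|\cdot|$-projection of $a_t'+Kj_t$ onto the compact convex set $\{Ks:\|s-o_t\|_\infty\le\epsilon\}$. This set contains $Ks_t$, so projection does not increase the error. The vectors $u_t=Ko_t-\hat a_t$ are uniformly bounded. Play
$$a_t=\hat a_t+\beta u_t\,\mathbf 1\Big\{\sum_{i\le t}|u_i|^2\le H(D+\eta)\Big\}.$$

Given the earlier blocks, the real play is a causal function of the simulated play. So $\pi^0$ faces an admissible attack, and each block sum of $|\hat a_t-Ks_t|^2$ has conditional mean at most $TD$. Minkowski's inequality gives
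$$\sqrt{D_H^{\rm wc}}\le\sqrt{(1+T/H)D}+\beta\sqrt{D+\eta}.$$

Without attack, $u_t=Ks_t-\hat a_t$. The block sums of $|u_t|^2$ are then bounded and have conditional mean at most $TD$. By the Azuma–Hoeffding inequality, the indicator equals 1 throughout with probability $1-o(1)$. On that event, $a_t-Ks_t=-(1-\beta)u_t$. Hence $D_H\le(1-\beta)^2D+o(1)$.

**(b)** Let $\xi_t=\sum_{i<t}A^{t-1-i}w_i$ and $\sigma^2=\lim\mathbb E|K\xi_t|^2$, which is positive if $K\ne0$. Applying $K$ to the noiseless prediction of $s_t$ from $o_0$ shows that $D^*\le\sigma^2$.

Take $s_0=0$. For large $\epsilon$, the attack $o_t=s_t-2\xi_t$ is admissible. Its observations follow the dynamics with noise $-w_t$, so by symmetry the visible play has its unattacked law. Under this attack, the time average of $\mathbb E|a_t-Ko_t|^2$ is thus at most $D_H$. The time average of $\mathbb E|a_t-Ks_t|^2$ is at most $D_H^{\rm wc}$. Since $Ks_t-Ko_t=2K\xi_t$, Minkowski's inequality gives
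$$\sqrt{D_H}+\sqrt{D_H^{\rm wc}}\ge2\sigma-o(1).$$
As $D_H\le D_H^{\rm wc}$, this also shows that $D^*=\sigma^2$.

**(c)** Let $\|w_t\|_\infty\le\bar w$. We first show that $D^*\to\infty$ as $\epsilon\to\infty$. Fix $m$. For large $\epsilon$, the attacker may tell the truth every $m$ steps and display the noiseless prediction in between. The regret $k$ steps after a truthful report is then at least
$$\sigma_k^2=\sum_{i<k}\mathbb E|KA^iw_0|^2,\qquad0\le k<m.$$
Since $A+GK$ is stable, $K$ does not annihilate an unstable eigenvector of $A$. The noise covariance is nonsingular, so $\sigma_k^2\to\infty$. The claim follows from $D^*\ge\frac1m\sum_{k<m}\sigma_k^2$.

Now play $a_t=Ko_t$ until the first time $\tau\ge1$ with
$$\|o_\tau-Ao_{\tau-1}-Ga_{\tau-1}\|_\infty>\bar w ,$$
and put $\tau=H$ if there is none. From time $\tau$, repeat $\pi^0$ in blocks. Without attack the switch never occurs, so $D_H=0$.

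Before the switch, the error $\varepsilon_t=o_t-s_t$ satisfies $\|\varepsilon_{t+1}-A\varepsilon_t\|_\infty\le2\bar w$. Solve this recursion forward from time 0 on the stable subspace, and backward from time $\tau-1$ on the unstable subspace. This gives
$$|K\varepsilon_t|\le C\big(\bar w+\epsilon\varrho^{\,t}+\epsilon\varrho^{\,\tau-1-t}\big),\qquad t<\tau,$$
where $C$ and $\varrho<1$ do not depend on $\epsilon$. The total regret before the switch is therefore at most $C'(\tau\bar w^2+\epsilon^2)$. Its conditional expectation after the switch is at most $(H-\tau+T)D$. Once $\epsilon$ is so large that $D^*\ge C'\bar w^2$, we obtain
$$D_H^{\rm wc}\le(1+T/H)D+C'\epsilon^2/H .\qquad∎$$
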